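\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\setlist[enumerate]{label=\emph{\roman*)},itemsep=0ex}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\Gamma}
\newcommand{\s}{\sigma}
\newcommand{\e}{\varepsilon}
\newcommand{\xo}{x^{\circ}}
\newcommand{\atob}[2]{\emph{#1)} $\Rightarrow$ \emph{#2)}.}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\sign}{sign}

\title{When Separately Quasi-Monotone Functionals Are Represented by
Families of Multilinear Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study real functionals on a product of convex sets that, in each coordinate
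separately, are continuous along segments, are locally non-constant, and have
convex level sets. We prove a rigidity theorem: if pairwise interactions connect
all coordinates at a single point, then the whole component of the level set
through this point is separated by a multilinear form, which is unique up to
scaling. Neither smoothness nor finite dimension is assumed. Without the
interaction hypothesis, and on finite dimensional open domains, the functional is
given near a generic point of non-extreme value by multilinear estimating
equations on disjoint groups of coordinates. Finally, we characterize the
elicitable properties of several independent samples among the separately norm
continuous, locally non-constant properties of probability densities that have
full range in one sample. If interactions connect the samples on a dense set of
levels, the criterion is separate convexity of the level sets alone.
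\end{abstract}

\section{Introduction}\label{sec:intro}

Let $B_1,\dots,B_m$ be convex sets and let $\G$ be a real function on
$B:=B_1\times\dots\times B_m$ that is continuous and has convex level sets in
each coordinate separately. Equivalently, $\G$ is separately continuous and
separately quasi-monotone. We write $I$ for the interior of its image and ask
three questions.
\begin{enumerate}
\item When are there multilinear forms $F_r$, $r\in I$, such that
\begin{equation}\label{sep}
 \sign\bigl(\G(x)-r\bigr)=\sign F_r(x_1,\dots,x_m)\,,\qquad x\in B\,?
\end{equation}
\item What does $\G$ look like if there are no such forms?
\item If the $B_i$ consist of probability distributions, when is $\G$
\emph{elicitable}? That is, when is there a score $S$ such that
$\G(P_1,\dots,P_m)$ is always the unique minimizer of
\begin{equation}\label{risk}
 t\mapsto \E_{P_1\otimes\dots\otimes P_m}\,S(t,Y_1,\dots,Y_m)\,?
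\end{equation}
\end{enumerate}

The third question motivates the other two, since it asks which quantities can be
targets of empirical risk minimization. For $m=1$ it is well understood. Convex
level sets are necessary \cite{Osband,Gneiting}. For continuous, locally
non-constant properties they are also sufficient, both on finite outcome spaces
\cite{LPS,Lambert} and for bounded densities \cite{SPWZ}. The geometric core of
this result is Steinwart's representation of quasi-monotone functionals by
separating hyperplanes \cite{Steinwart}, which answers the first question for
$m=1$ and is our starting point. Related representations are known in utility
theory \cite{Dekel} and for $Z$-estimators \cite{BP}.

Many targets, however, compare several distributions. Examples are the
Mann--Whitney parameter, the shift of Hodges and Lehmann \cite{HL}, and the
targets of pairwise ranking losses \cite{CLV}. The one-sample theory does not
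apply to them, because product measures do not form a convex set. This obstacle
was pointed out by Casalaina-Martin, Frongillo, Morgan, and Waggoner \cite{CFMW}
in the neighboring setting of repeated observations from one distribution. They
characterize the elicitable properties with finitely many values, and they derive
algebraic necessary conditions for smooth real-valued ones. We are not aware of
an earlier sufficient condition of level set type for real-valued properties of
$m\geq2$ samples.

Separate convexity of the level sets is still necessary, and the one-sample
theory then gives a hyperplane in each coordinate for every choice of the other
coordinates. The difficulty is that this hyperplane may depend on the other
coordinates in a non-linear way. For example, let $T(P)$ be the root $t$ of
$\E_P\tanh(Y-t)=0$, and consider the two measures of shift
\begin{equation}\label{examples}
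 \G_1(P,Q):=T(Q)-T(P)\,,\qquad
 \G_2(P,Q):=\text{the root $t$ of }\ \E_{P\otimes Q}\tanh(Y_2-Y_1-t)=0\,.
\end{equation}
Both have separately convex level sets, but only $\G_2$ satisfies \eqref{sep}.
They differ in a qualitative respect, too. If a change of $P$ and a change of $Q$
each leave $\G_1$ unchanged, then so do both changes together. For $\G_2$ this
fails, and we say that the two samples \emph{interact}.

Our main result is that interaction forces multilinearity. Suppose that $\G$ is
locally non-constant in each coordinate and that the interacting pairs form a
connected graph at just one point. Then the entire component of the level set
through this point is separated by a multilinear form
(Theorem~\ref{thm:rigid}). If the graph is not connected, then in finite
dimensions we obtain, locally and generically, one multilinear estimating
equation for each of its components (Theorem~\ref{thm:blocks}). For functionals
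that in addition have full range in one coordinate, we give necessary and
sufficient conditions in the first question (Theorem~\ref{thm:char}). We do the
same in the third question for separately norm continuous properties of densities
(Theorem~\ref{thm:elic}).

The closest precedents come from utility theory. Fishburn \cite{Fishburn}
represents non-transitive preferences by skew-symmetric bilinear forms, using a
symmetry axiom besides continuity and convexity; see also \cite{Nakamura}.
An alternative between betweenness and a quadratic representation appears in
\cite{CES}. Our local argument for two coordinates is a variant of the local
fundamental theorem of projective geometry, for which see \cite{Shiffman}. The
passage to more coordinates borrows from Hartogs type theorems on separately
algebraic functions \cite{Palais}.

Sections~\ref{sec:exist}, \ref{sec:blocks}, and \ref{sec:elic} state the results
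on the three questions. Section~\ref{sec:patterns} develops the necessary tools,
and Sections~\ref{sec:proof-1} to \ref{sec:proof-3} contain the proofs of the
theorems.

\section{Existence and Uniqueness of Separating Forms}\label{sec:exist}

Throughout, $m\geq2$ unless stated otherwise. Each $B_i$ is a non-empty convex
subset of a real vector space and lies in an affine hyperplane that misses the
origin. We put $H_i:=\spann B_i$. A \emph{form} is a multilinear map
$H_1\times\dots\times H_m\to\R$. Every function on $B$ that is affine in each
coordinate is the restriction of exactly one form.

For $J\subset\{1,\dots,m\}$ we write $x_J$ and $x_{-J}$ for the coordinates of
$x$ inside and outside $J$. Thus $(u,x_{-i})$ is $x$ with $x_i$ replaced by $u$.
Fixing some coordinates of a function gives a \emph{section} in the remaining
ones. A \emph{cell} is a product of polytopes $K_i\subset B_i$, equipped with its
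Euclidean topology. A \emph{path} is a continuous curve in some cell, and
\emph{components} of subsets of $B$ are path components in this sense.

Let $\G:B\to\R$ be non-constant, let $I$ be the interior of $\G(B)$, and put
$B_0:=\G^{-1}(I)$. We use the following assumptions.

\begin{description}[itemsep=0ex]
\item[G1 (Mixture continuity).] Every one-coordinate section of $\G$ is
continuous on segments.
\item[G2 (Separately locally non-constant).] For all $x\in B_0$ and all $i$ there
are $u^-,u^+\in B_i\setminus\{x_i\}$ such that $\G(\cdot,x_{-i})<\G(x)$ on
$(x_i,u^-]$ and $\G(\cdot,x_{-i})>\G(x)$ on $(x_i,u^+]$.
\item[G3 (Separately convex level sets).] Every one-coordinate section of $\G$
has convex level sets.
\item[G4 (Full range in one coordinate).] Every section of $\G$ in the last
coordinate attains all values in $I$.
\end{description}

The first three are coordinatewise versions of the assumptions on $\G$ in
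\cite{Steinwart}, formulated without a norm. Assumption \textbf{G4} holds, for
instance, if $\G$ is equivariant under all translations of the last sample. Note
that \textbf{G1} makes $\G(B)$ an interval.

\begin{definition}\label{def:interact}
Let $x\in B_0$ and $r:=\G(x)$. Two coordinates $i\neq j$ \emph{interact at $x$}
if there are $u\in B_i$ and $v\in B_j$ with
\[
 \G(u,x_{-i})=r\,,\qquad \G(v,x_{-j})=r\,,\qquad \G(u,v,x_{-ij})\neq r\,.
\]
The interacting pairs are the edges of a graph on $\{1,\dots,m\}$, whose
connected components we call the \emph{blocks} at $x$. If there is only one
block, $x$ is called \emph{coupled}.
\end{definition}

\begin{definition}
Let $r\in I$ and $Z_0\subset\{\G=r\}$. A form $F$ \emph{separates $\G$ along
$Z_0$} if
\[
 \sign\bigl(\G(u,x_{-i})-r\bigr)=\sign F(u,x_{-i})
\]
for all $x\in Z_0$, all $i$, and all $u\in B_i$. A \emph{separating family} is a
family of forms $(F_r)_{r\in I}$ satisfying \eqref{sep}.
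\end{definition}

We can now state the rigidity theorem.

\begin{theorem}\label{thm:rigid}
Assume \textbf{G1}, \textbf{G2}, and \textbf{G3}. Let $r\in I$ and let $Z_0$ be a
component of $\{\G=r\}$ that contains a coupled point. Then some form $F$
separates $\G$ along $Z_0$, and $F$ is unique up to a positive factor. If
\textbf{G4} holds as well, then $Z_0=\{\G=r\}$ and $\sign(\G-r)=\sign F$ on all
of $B$.
\end{theorem}

The hypotheses are purely qualitative, and coupling is verified by finitely many
evaluations of $\G$. The conclusion is an algebraic equation for the whole
component, including its uncoupled points.

Without \textbf{G4}, different components may need different forms. To see this,
let $B_1=B_2$ be the set of strictly positive probability vectors $p\in\R^3$ with
$p_3<1/4$, and let $c(p,q):=\sum_kp_kq_k$. The set $\{c>1/2\}$ splits into a part
where $p_1,q_1>1/2$ and a part where $p_2,q_2>1/2$. Put $\G:=2c-1/2$ on the first
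part and $\G:=c$ elsewhere. Every one-coordinate section is a strictly increasing
continuous function of a non-constant affine one, so \textbf{G1} to \textbf{G3}
hold. All points of $\{\G=3/4\}$ are coupled. Yet this level set is separated by
$c-5/8$ in the first part and by $c-3/4$ in the second.

If we do not assume coupling, a further condition is needed. It concerns only
pairs of coordinates that do not interact.

\begin{description}
\item[G5 (Ratio condition).] Let $r\in I$ and let $Z'$ be a component of the
$r$-level set of a two-coordinate section of $\G$. If the two coordinates
interact at no point of $Z'$, then a bilinear form of rank two separates the
section along $Z'$.
\end{description}

A form of rank two can be written as $a(u)b'(v)-a'(u)b(v)$ with linear
$a,a',b,b'$. For distributions, \textbf{G5} thus says that $Z'$ is described by
the equality of two ratios of expectations, one from each sample.

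\begin{theorem}\label{thm:char}
Under \textbf{G1}, \textbf{G2}, and \textbf{G4}, the following are equivalent:
\begin{enumerate}
\item Assumptions \textbf{G3} and \textbf{G5} hold.
\item There is a separating family $(F_r)_{r\in I}$.
\end{enumerate}
In this case each $F_r$ is unique up to a positive factor. If the levels that
contain a coupled point are dense in $I$, then \textbf{G5} can be omitted from i).
\end{theorem}

Let us return to \eqref{examples}, with $P$ and $Q$ ranging over all absolutely
continuous distributions on $\R$. Both functionals satisfy \textbf{G1} to
\textbf{G4}. The translates of $\tanh$ span an infinite dimensional space, so the
forms that define $\G_2$ have infinite rank. Such a form cannot vanish on a
product of two hyperplanes, and hence every point is coupled for $\G_2$. For
$\G_1$ no point is coupled. A separating form $F_0$ would therefore have rank
two, while $F_0(P,\cdot)$ would be a non-zero multiple of
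$Q\mapsto\E_Q\tanh(Y-T(P))$ for every $P$. This is impossible. Consequently,
coupling cannot be dropped from Theorem~\ref{thm:rigid}.

\section{Local Structure without Coupling}\label{sec:blocks}

We now turn to the second question. Here the $B_i$ are finite dimensional and
relatively open, and a \emph{box} is a product of relatively open convex subsets
of the $B_i$.

\begin{theorem}\label{thm:blocks}
Let all $B_i$ be finite dimensional and relatively open, and assume \textbf{G1},
\textbf{G2}, and \textbf{G3}. The points near which the partition into blocks is
constant form an open dense subset of $B_0$. Let $\xo$ be such a point, with
blocks $J_1,\dots,J_s$. Then there are a box $W\ni\xo$, an open cube
$\Theta\subset\R^s$, continuous maps $\tau:W\to\Theta$ and $g:\Theta\to\R$, and
non-zero multilinear forms $V_{k,t}$ in the coordinates $J_k$, continuous in
$t\in\Theta$, with the following property. For every $x\in W$, the point
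$t=\tau(x)$ solves the $s+1$ equations
\begin{equation}\label{system}
 V_{1,t}(x_{J_1})=0\,,\quad\dots,\quad V_{s,t}(x_{J_s})=0\,,\qquad g(t)=\G(x)\,,
\end{equation}
and it is the only solution in $\Theta$ of any $s$ of them.

Conversely, every function on a box that has such a description satisfies
\textbf{G3} there.
\end{theorem}

In statistical terms, $\G$ is locally a function of an $s$-dimensional
$Z$-functional, and no sample enters two of the estimating equations. For $s=1$
this is a local version of \eqref{sep}. At the other extreme, every sample has
its own equation. A familiar quantity of the latter shape is the
changes-in-changes median $D_3^{-1}(D_2(D_1^{-1}(1/2)))$ of \cite{AI}, where the
$D_i$ are continuous, strictly increasing distribution functions. It is the
coordinate $t_3$ of the solution of
\[
 D_1(t_1)=1/2\,,\qquad D_2(t_1)=t_2\,,\qquad D_3(t_3)=t_2\,.
\]

\section{Bounded Kernels and Elicitability}\label{sec:elic}

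Let $(\Omega_i,\mathcal A_i,\mu_i)$ be probability spaces and
$\mu:=\mu_1\otimes\dots\otimes\mu_m$. We add two assumptions.

\begin{description}[itemsep=0ex]
\item[B1 (Densities).] Each $B_i\subset L_1(\mu_i)$ is either the set of all
probability densities or a finite dimensional convex set of probability
densities.
\item[G1* (Separate norm continuity).] Every one-coordinate section of $\G$ is
$\Vert\cdot\Vert_1$-continuous.
\end{description}

We write $\E_x$ for the expectation when $Y=(Y_1,\dots,Y_m)$ has independent
components with densities $x_1,\dots,x_m$. In \eqref{risk} the report $t$ ranges
over $\G(B)$. The only regularity required of a score is that $\E_xS(t,Y)$ exists
and is finite for all $t$ and all $x\in B$.

\begin{theorem}\label{thm:elic}
Under \textbf{B1}, \textbf{G1*}, \textbf{G2}, and \textbf{G4}, the following are
equivalent:
\begin{enumerate}
\item The property $\G$ is elicitable.
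\item Assumptions \textbf{G3} and \textbf{G5} hold.
\item For every $r\in I$ there is a $V_r\in L_\infty(\mu)$ with
$\sign(\G(x)-r)=\sign\E_xV_r(Y)$ for all $x\in B$.
\item There is a jointly measurable score $S$, $1$-Lipschitz in $t$, such that
for all $x\in B$ the function $t\mapsto\E_xS(t,Y)$ is strictly decreasing for
$t\leq\G(x)$ and strictly increasing for $t\geq\G(x)$.
\end{enumerate}
If the levels that contain a coupled point are dense in $I$, then $\G$ is
elicitable if and only if its level sets are separately convex.
\end{theorem}

Under these assumptions, the one-sample criterion therefore survives unchanged
for coupled samples, although the model is not convex. The only additional
obstruction comes from pairs of samples that do not interact, and \textbf{G5}
describes it exactly. In particular, $\G_1$ from \eqref{examples} is not
elicitable, although it is elicitable in each sample when the other distribution
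is known. The theorem needs the $m$ distributions to vary freely. It does not
characterize elicitability from repeated observations of a single distribution.

\section{Sign Patterns}\label{sec:patterns}

Most of our arguments concern one level at a time, and only use the sign of
$\G-r$. In this section we also allow $m=1$.

A \emph{pattern} is a map $\s:B\to\{-1,0,1\}$ that is the sign of an affine
function on every segment along which only one coordinate varies. We write
$Z:=\{\s=0\}$. A zero $x$ is \emph{regular} if all one-coordinate sections
through $x$ take both values $\pm1$. The pattern is \emph{solvable in coordinate
$i$} if all its sections in this coordinate take both values $\pm1$. Sections of
patterns, and restrictions to products of convex sets, are again patterns.
Interaction at a zero, coupling, and separation are defined as in
Section~\ref{sec:exist}, with $\s$ in place of $\G-r$.

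\begin{lemma}\label{lem:pattern}
Under \textbf{G1}, \textbf{G2}, and \textbf{G3}, the map $\sign(\G-r)$ is, for
every $r\in I$, a pattern whose zeros are all regular. Under \textbf{G4} it is
also solvable in coordinate $m$.
\end{lemma}

\begin{proof}
Let $\gamma$ be a one-coordinate section of $\G$. A continuous function on a
segment with convex level sets is monotone, see \cite[Section~5]{Steinwart}.
Hence $\{\gamma\geq r\}$ and $\{\gamma\leq r\}$ are convex, and it suffices to
exclude $\gamma(u)=\gamma(w)=r\neq\gamma(v)$ with $w\in(u,v)$. Suppose that
$\gamma(v)>r$, the other case being symmetric, and take $u^-$ from \textbf{G2} at
$w$. The point $(1-t)w+tu^-$ is a convex combination of $u$ and of a point of
$[v,u^-]$ that tends to $v$ as $t\downarrow0$. By \textbf{G1} it therefore lies
in $\{\gamma\geq r\}$ for small $t>0$, a contradiction. Regularity and
solvability are immediate from \textbf{G2} and \textbf{G4}.
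\end{proof}

The next lemma is the algebraic form of the one-sample separation theorem,
compare \cite{Fishburn,Steinwart}.

\begin{lemma}\label{lem:one}
Let $m=1$ and let the pattern $\s$ take both values $\pm1$. Then $\s=\sign\ell$
for a linear functional $\ell$ on $\spann B$ with $\ker\ell=\spann Z$.
\end{lemma}

\begin{proof}
Extend $\s$ to the cone $C:=(0,\infty)B$ by making it constant on rays. For
$p,q\in C$ we have
\begin{equation}\label{add}
 \s(q)=0\quad\Longrightarrow\quad\s(p+q)=\s(p)\,.
\end{equation}
Moreover, $\s(p)=1=-\s(q)$ implies $\s(p+cq)=0$ for some $c>0$. Put
$N:=\spann Z$ and fix $p_0$ with $\s(p_0)=1$. Modulo $N$, every point with
$\s=-1$ is then a negative multiple of $p_0$, and consequently every point with
$\s=1$ is a positive multiple of $p_0$. If $p_0\in N$, then $p_0+b=a$, where each
of $a,b$ is either $0$ or a zero of $\s$ in $C$. This contradicts \eqref{add}.
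Hence $\spann B=N\oplus\R p_0$, and we define $\ell$ by $\ell_{|N}=0$ and
$\ell(p_0)=1$.
\end{proof}

Whenever $\s(\cdot,y_{-i})$ takes both values $\pm1$, we denote the resulting
functional on $H_i$ by $\ell_i[y]$. It depends only on $y_{-i}$ and is unique up
to a positive factor. In finite dimensions we scale it to have Euclidean norm
one. We call $B$ \emph{open} if all $B_i$ are finite dimensional and relatively
open. In this case regularity of a zero is not affected by restricting $\s$ to a
box around it.

\begin{lemma}\label{lem:top}
Let $B$ be a cell or open, and let $\s$ be a pattern on $B$.
\begin{enumerate}
\item The sets $\{\s=1\}$ and $\{\s=-1\}$ are open, and $y\mapsto\ell_i[y]$ is
continuous on its domain.
\item Let $u^\pm\in B_i$. On the open set $\{y:\s(u^\pm,y_{-i})=\pm1\}$ there is
a continuous map $\rho_i$ into $Z$ that changes only coordinate $i$, fixes all
zeros, and maps relative interior points of $B$ to relative interior points.
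\item The regular zeros form an open, locally path connected subset of $Z$.
\item Let $i,j$ interact at a zero $x$. Then the witnesses $u,v$ can be moved
arbitrarily close to $x_i,x_j$ along segments. If $x$ is regular, then $i,j$
interact at all zeros near $x$.
\end{enumerate}
Moreover, for arbitrary $B$, a pattern that is solvable in some coordinate has a
path connected zero set.
\end{lemma}

\begin{proof}
\emph{i).} For openness we may assume that $B$ is a cell. Let $\s(x)=1$. For
small $\e>0$, the polytope $(1-\e)x_1+\e B_1$ is a neighborhood of $x_1$ in $B_1$
at whose vertices $\s(\cdot,x_{-1})=1$. Repeat this in the second coordinate,
simultaneously for these finitely many vertices, and so on. We obtain a cell that
is a neighborhood of $x$ and has $\s=1$ at its vertices, and hence everywhere.
The case $\s(x)=-1$ is the same.

If $y^n\to y$, every accumulation point of $\ell_i[y^n]$ is therefore
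non-negative where $\s(\cdot,y_{-i})=1$ and non-positive where
$\s(\cdot,y_{-i})=-1$. It thus vanishes on the zeros of this section, and it
equals $\ell_i[y]$ by Lemma~\ref{lem:one}.

\emph{ii).} Replace $y_i$ by the zero of $\ell_i[y]$ on $[y_i,u^-)$ if
$\s(y)\geq0$, and by its zero on $[y_i,u^+)$ if $\s(y)\leq0$.

\emph{iii).} Openness follows from \emph{i)}. If $O$ is a small convex
neighborhood of a regular zero, then $\rho_1(O)$ is a small path connected subset
of $Z$ that contains $Z\cap O$.

\emph{iv).} Two applications of \eqref{add} show that any points of $(x_i,u]$ and
$(x_j,v]$ are witnesses as well. At a zero $y$ near $x$, use the $i$-th
coordinate of $\rho_i(u,y_{-i})$ and the $j$-th coordinate of $\rho_j(v,y_{-j})$.
They are close to $u$ and $v$, so they are witnesses by \emph{i)}.

Finally, let $\s$ be solvable in coordinate $i$ and let $x,x'\in Z$. By
\emph{i)}, applied in suitable cells, and by compactness, we can divide
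$[x_{-i},x'_{-i}]$ into finitely many segments, on each of which one pair $u^\pm$
has the signs $\pm1$. Over such a segment the zero on $[u^-,u^+]$ moves
continuously. These paths can be joined to each other and to $x,x'$, because the
sections in coordinate $i$ have convex zero sets.
\end{proof}

Let $B$ be a cell or open. A \emph{local form} at a regular zero $x$ is a form
$F\neq0$ that vanishes on a neighborhood of $x$ in $Z$.

\begin{lemma}\label{lem:unique}
Let $B$ be a cell or open, and let $F$ be a local form at the regular zero $x$.
\begin{enumerate}
\item For all $i$ and all $y\in B$ near $x$, the functional $F(\cdot,y_{-i})$ is
a non-zero multiple of $\ell_i[y]$.
\item Every local form at $x$ is a multiple of $F$.
\item There is an \emph{orientation} $\e\in\{\pm1\}$ such that $\s=\e\sign F$
near $x$ and on all one-coordinate sections through $x$.
\item The form $F$ is a local form at every regular zero that differs from $x$ in
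only one coordinate.
\end{enumerate}
\end{lemma}

\begin{proof}
For $y$ near $x$, the point $\rho_i(y)$ is near $x$. So $F(\cdot,y_{-i})$
vanishes on a non-empty relatively open part of the convex zero set of
$\s(\cdot,y_{-i})$. This part spans $\ker\ell_i[y]$, and hence
$F(\cdot,y_{-i})=c_i(y)\ell_i[y]$ with a continuous function $c_i$.

Suppose that $F(\cdot,x_{-J})$ vanishes identically for some $J\neq\emptyset$,
and let $j\notin J$. Consider the points $y$ near $x$ with $y_{-J}=x_{-J}$ and
$\s(y)\neq0$. For them $0=F(y)=c_j(y)\,\ell_j[y](y_j)$, so that $c_j(y)=0$ and
$F(\cdot,y_{-j})=0$. Their coordinates $y_J$ fill a non-empty relatively open
set, since $x$ is regular. By multilinearity, $F(\cdot,x_{-(J\cup\{j\})})$
vanishes identically. Repeating this gives $F=0$, which is excluded. In
particular $c_i(x)\neq0$, and \emph{i)} follows.

If $F'$ is another local form, choose $c$ with $(F'-cF)(\cdot,x_{-1})=0$. Then
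$F'-cF=0$ by \emph{i)}, which proves \emph{ii)}. Near $x$ we have
$\sign F=\sign(c_i(x))\,\s$ for each $i$. Since $\s$ does not vanish identically
near $x$, all $c_i(x)$ have the same sign, which proves \emph{iii)}. Finally,
\emph{iv)} follows from \emph{i)}.
\end{proof}

We will use two consequences repeatedly. First, if every point of a connected set
of regular zeros has a local form, then one form serves at all of them, with one
orientation. Second,
\begin{equation}\label{weak}
 F\neq0\ \text{ and }\ \s F\geq0\ \text{ on } B
 \quad\Longrightarrow\quad
 F\text{ is a local form with $\e=1$ at all regular zeros,}
\end{equation}
because a regular zero is a limit of points of either sign.

The last lemma of this section describes how one can move inside $Z$. Its second
part plays the role that Chow's accessibility theorem has for smooth
distributions.

\begin{lemma}\label{lem:chain}
Let $B$ be open, $m\geq2$, let $O$ be a neighborhood of a regular zero $x$, and
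let $\mathcal T$ be a tree on $\{1,\dots,m\}$. Any two zeros sufficiently close
to $x$ are joined by a finite chain of zeros in $O$ in which each step changes at
most the two coordinates of one edge of $\mathcal T$. If all edges of
$\mathcal T$ interact at $x$, the chain can be chosen such that each step changes
only one coordinate.
\end{lemma}

\begin{proof}
Number the vertices such that each $i<m$ has a neighbor $\pi(i)>i$. To go from
$y$ to $y'$, do the following for $i=1,\dots,m-1$: replace coordinate $i$ by
$y_i'$ and apply $\rho_{\pi(i)}$. Finally, replace coordinate $m$ by $y'_m$. All
points of this chain tend to $x$ as $y,y'\to x$.

For the second assertion it suffices to decompose a step from $(p,q,w)$ to
$(p',q',w)$, where both zeros are near $x$, the first two entries belong to an
interacting pair $i,j$, and $w$ collects the other coordinates. Fix a witness
$u\in B_i$ so close to $x_i$ that $(u,x_{-i})$ is a regular zero in the interior
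of $O$. The functionals $\ell_j[x]$ and $\ell_j[u,x_{-i}]$ are linearly
independent and vanish at $x_j$. The map $\rho_i$ yields a zero $(u',q,w)$ with
$u'$ near $u$. By continuity and independence, $\ell_j[u',q,w]$ and
$\ell_j[p',q',w]$ have a common zero $b\in B_j$ near $x_j$. With $w$ held fixed,
the required chain is
\[
 (p,q),\quad(u',q),\quad(u',b),\quad(p',b),\quad(p',q')\,.\qedhere
\]
\end{proof}

\section{Proofs for Section \ref{sec:exist}}\label{sec:proof-1}

We first construct local forms for two coordinates, and then for any number of
coordinates. Next we continue them along the zero set. Finally, we pass to
general convex sets.

\begin{proposition}\label{prop:two}
Let $B$ be open and $m=2$. If the coordinates interact at a regular zero $(a,b)$,
then there is a local form at $(a,b)$.
\end{proposition}

\begin{proof}
Extend $\s$ to the product of the open cones $C_i:=(0,\infty)B_i$ by making it
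constant along rays in each coordinate. Write $\ell_p$ for the functional on
$H_2$ that belongs to $\s(p,\cdot)$. Let $\s(\cdot,b)=\sign\lambda$ and
$N:=\ker\lambda$. By interaction there is a $u\in N\cap C_1$ such that $\ell_a$
and $\ell_u$ are linearly independent. Both vanish at $b$. Hence there are an
open convex cone $A$ with $a\in A\subset C_1$ and an open neighborhood $W$ of $u$
in $N\cap C_1$ such that, for all $p\in A$ and $w\in W$, the functionals $\ell_p$
and $\ell_w$ are linearly independent and have a common zero in $C_2$.

On $A^+:=A\cap\{\lambda>0\}$ we define
\[
 \Phi(p):=\frac{\lambda(p)}{\ell_p(b)}\,\ell_p\,.
\]
This is a positive multiple of $\ell_p$, and $\Phi$ is continuous and positively
homogeneous. We show that it is linear.

Let $w\in W$, $t\in\R$, and $p,\,p+tw\in A^+$. By \eqref{add}, every common zero
of $\ell_p$ and $\ell_w$ in $C_2$ is a zero of $\ell_{p+tw}$, whatever the sign
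of $t$. These zeros span $\ker\ell_p\cap\ker\ell_w$, and so
$\Phi(p+tw)=\alpha\Phi(p)+\beta\ell_w$ for some $\alpha,\beta\in\R$. Evaluating
at $b$ gives $\lambda(p)=\alpha\lambda(p)$. Thus
\[
 \Phi(p+tw)-\Phi(p)\in\R\,\ell_w\,.
\]
For $w,w'\in W$, the second difference
\begin{equation}\label{second}
 \Phi(p+tw+t'w')-\Phi(p+tw)-\Phi(p+t'w')+\Phi(p)
\end{equation}
therefore lies in $\R\ell_w\cap\R\ell_{w'}$ whenever the four points are in
$A^+$. So it vanishes if $\ell_w$ and $\ell_{w'}$ are independent. If they are
dependent, replace $w'$ by $w'+\delta a$, which lies in $W$ for small $\delta>0$.
There is a $q\in C_2$ with $\ell_{w'}(q)=0\neq\ell_a(q)$, and \eqref{add} gives
$\ell_{w'+\delta a}(q)\neq0$. Hence $\ell_{w'+\delta a}$ and $\ell_w$ are
independent. Letting $\delta\to0$, we see that \eqref{second} vanishes in all
cases.

Since $W$ contains a basis of $N$ and $\Phi$ is continuous, it follows that
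$\Phi$ is affine on a neighborhood of $p$ in $p+N$. This hyperplane misses the
origin, so by homogeneity $\Phi$ agrees near $p$ with a linear map. As $A^+$ is
connected, there is a single bilinear form $F$ with $F(p,\cdot)=\Phi(p)$ for all
$p\in A^+$.

We have $\s=\sign F$ on $A^+\times C_2$. In particular, $F$ is a local form at
the zeros $\rho_2(p,b)$ with $p\in A^+\cap B_1$ near $a$. By
Lemma~\ref{lem:chain} and Lemma~\ref{lem:unique}\,\emph{iv)}, it is also a local
form at $(a,b)$.
\end{proof}

The next two proofs use the following construction. Let $B$ be open and let $O$
be a box around a zero $x$ such that all zeros in $O$ are regular. For each $j$
choose $u_j^\pm\in O_j$ with $\s(u_j^\pm,x_{-j})=\pm1$. An \emph{inner box} is a
box $O'$ with $x\in O'\subset O$ such that $\s(u_j^\pm,y_{-j})=\pm1$ for all
$y\in O'$ and all $j$. Inner boxes exist by Lemma~\ref{lem:top}. On
$O_j\times O'_{-j}$, the pattern $\s$ and all its sections in which coordinate
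$j$ is free are solvable in this coordinate. Their zero sets are thus connected.

Call a pair $i,j$ \emph{bilinear at $x$} if, for every zero $y$ near $x$, the
section $\s(\cdot,\cdot,y_{-ij})$ has a local form at $(y_i,y_j)$. By
Proposition~\ref{prop:two} and Lemma~\ref{lem:top}\,\emph{iv)}, a pair that
interacts at a regular zero is bilinear there.

\begin{proposition}\label{prop:glue}
Let $B$ be open and let $x$ be a regular zero. If the pairs that are bilinear at
$x$ form a connected graph on $\{1,\dots,m\}$, then there is a local form at $x$.
\end{proposition}

\begin{proof}
We use induction on $m$, the case $m=2$ being trivial. Fix a spanning tree of the
graph, and number the coordinates such that $m$ is a leaf attached to $m-1$.
Write points as $(z,u,w)$ with $u\in B_{m-1}$ and $w\in B_m$, and put
$\ell(z,w):=\ell_{m-1}[z,u,w]$. Choose a box $O\ni x$ in which all zeros are
regular and all edges of the tree are bilinear at each zero. Let
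$O'=O'_z\times O'_u\times O'_w$ be an inner box.

For $w\in O'_w$, the section $\s(\cdot,\cdot,w)$ has a connected zero set in
$O'_z\times O_u$. By induction it has a local form at each of these zeros.
Lemma~\ref{lem:unique} thus gives a form $T_w$ in the coordinates $(z,u)$ such
that $T_w(z,\cdot)$ is a non-zero multiple of $\ell(z,w)$ for all $z\in O'_z$. In
the same way, each $z\in O'_z$ has a bilinear form $T'_z$ in $(u,w)$ such that
$T'_z(\cdot,w)$ is a non-zero multiple of $\ell(z,w)$ for all $w\in O'_w$.

Choose affine coordinates on each $B_i$. For an unknown form $T$ in $(z,u)$,
consider the homogeneous linear system
\[
 T(z,\cdot)\wedge T'_z(\cdot,w)=0\,,\qquad z\in O'_z\,.
\]
It has a finite number $n$ of unknowns, and its coefficients are polynomials in
$w$. For each $w\in O'_w$ it has the non-zero solution $T_w$. All its $n\times n$
minors therefore vanish on $O'_w$, and hence identically. So the system has a
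non-zero solution over the field of rational functions in $w$. After clearing
denominators we obtain a non-zero polynomial map $P(z,w)$, with values in the
dual of $H_{m-1}$, that is affine in each of $z_1,\dots,z_{m-2}$ and satisfies
$P\wedge\ell=0$ on $O'_z\times O'_w$.

Now apply the same reasoning to the system $T'(\cdot,w)\wedge T_w(z,\cdot)=0$,
$w\in O'_w$, for an unknown bilinear form $T'$, with parameter $z$. It gives a
non-zero polynomial map $Q(z,w)$ that is affine in $w$ and satisfies
$Q\wedge\ell=0$ on $O'_z\times O'_w$.

Since $\ell\neq0$, we have $P\wedge Q=0$ on an open set, and hence identically.
Let $R$ be $P$ divided by the greatest common divisor of its components. Then
$Q=cR$ with a rational function $c$. As the components of $R$ are coprime, $c$ is
a polynomial. Thus $R$ divides both $P$ and $Q$, and so it is affine in each of
$z_1,\dots,z_{m-2},w$. Moreover, $R\wedge\ell=0$ on a dense subset of
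$O'_z\times O'_w$, and by continuity on all of it. Consequently,
$F(z,u,w):=R(z,w)(u)$ defines a local form at $x$.
\end{proof}

The following continuation result is the reason why one coupled point suffices.

\begin{proposition}\label{prop:cont}
Let $B$ be open, $F$ a form, and $\mathcal T$ a tree on $\{1,\dots,m\}$. Suppose
that for every edge $ij$ there is a $w\in B_{-ij}$ such that $F(\cdot,\cdot,w)$
has rank at least three. Then the set $E$ of regular zeros at which $F$ is a
local form is open and closed in the set of regular zeros.
\end{proposition}

\begin{proof}
Openness is clear. Let the regular zero $x$ be a limit of points $x^n\in E$.

First let $m=2$. Having rank at least three, $F$ does not vanish on
$\ker\ell_1[x]\times\ker\ell_2[x]$. So there are $u\in B_1$ and $v\in B_2$,
arbitrarily close to $x_1$ and $x_2$, with $\s(u,x_2)=\s(x_1,v)=0$ and
$F(u,v)\neq0$. We may assume that $(u,x_2)$ is regular. The zeros
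$\rho_1(u,x_2^n)$ tend to $(u,x_2)$, and they eventually lie in $E$ by
Lemma~\ref{lem:unique}\,\emph{iv)}. Passing to the limit in
Lemma~\ref{lem:unique}\,\emph{i)}, we find that $F(u,\cdot)$ is a multiple of
$\ell_2[u,x_2]$. Hence $\s(u,v)\neq0$, that is, the coordinates interact at $x$.
Now Lemma~\ref{lem:chain} and Lemma~\ref{lem:unique}\,\emph{iv)} give $x\in E$.

For general $m$, take a box $O\ni x$ with only regular zeros and an inner box
$O'$. By Lemma~\ref{lem:chain} it suffices to show the following: if
$y\in E\cap O'$ and $y'\in Z\cap O'$ differ only in the coordinates of an edge
$ij$, then $y'\in E$.

For $w$ near $y_{-ij}$, let $Z_w$ be the zero set of $\s(\cdot,\cdot,w)$ in
$O'_i\times O_j$. It is connected and consists of regular zeros. Since
$\rho_j(y_i,y_j,w)\in E$, the form $F(\cdot,\cdot,w)$ vanishes near some point of
$Z_w$ in $Z_w$. If this form has rank at least three, the case $m=2$ shows that
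it vanishes on all of $Z_w$. The rank condition holds for a dense set of $w$,
because some $3\times3$ minor is a non-zero polynomial in $w$. Every zero
$(p,q,w)$ near $y'$ is a limit of zeros $\rho_j(p,q,w^n)$ with $w^n$ in this
dense set. Hence $F(p,q,w)=0$, and so $y'\in E$.
\end{proof}

We can now remove the restriction to open, finite dimensional sets.

\begin{proposition}\label{prop:general}
Let $B$ be arbitrary, let $\s$ be a pattern whose zeros are all regular, and let
$Z_0$ be a component of $Z$. Assume one of the following:
\begin{enumerate}[label=\emph{(\alph*)}]
\item The component $Z_0$ contains a coupled point.
\item For all $x\in Z_0$ and $i\neq j$, some bilinear form separates
$\s(\cdot,\cdot,x_{-ij})$ along the component of $(x_i,x_j)$ in its zero set.
\end{enumerate}
Then some form $F$ separates $\s$ along $Z_0$, and $F$ is unique up to a positive
factor. If $\s$ is solvable in some coordinate, then $Z_0=Z$ and $\s=\sign F$ on
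$B$.
\end{proposition}

\begin{proof}
Fix $\xo\in Z_0$, coupled in case (a), and a point $x^+$ with $\s(x^+)=1$ that
differs from $\xo$ in one coordinate. We consider cells $K$ that contain $\xo$
and $x^+$ and are so large that $\xo$ is regular for $\s_{|K}$, and in case (a)
also coupled for $\s_{|K}$. These cells are directed by inclusion and exhaust
$B$. Let $Z_K\subset Z_0$ be the component of $\xo$ in the set of regular zeros
of $\s_{|K}$. It is open in $Z\cap K$ by Lemma~\ref{lem:top}\,\emph{iii)}.

Let $\mathring K$ be the relative interior of $K$. We claim that
$Y:=Z_K\cap\mathring K$ is connected and dense in $Z_K$. Each $x\in Z_K$ has a
convex open neighborhood $O$ in $K$ with $\rho_1(O)\subset Z_K$. Then
$\rho_1(O\cap\mathring K)$ is a connected subset of $Y$ that contains $Y\cap O$
and has $x$ in its closure. This proves denseness. It also shows that, if $Y$
were split into two non-empty relatively open sets, every $x\in Z_K$ would lie in
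the closure of exactly one of them. This would disconnect $Z_K$, and the claim
follows.

We now work on the open set $\mathring K$. In case (a), $Y$ contains a coupled
point $y$ by Lemma~\ref{lem:top}\,\emph{iv)}. Proposition~\ref{prop:glue} gives a
local form $F_K$ at $y$. Let $i,j$ interact at $y$, with witnesses $u,v$ close to
$y_i,y_j$, and choose $a,b$ with $\s(a,y_{-i})\neq0\neq\s(b,y_{-j})$. By
Lemma~\ref{lem:unique}\,\emph{iii)}, the matrix of $F_K(\cdot,\cdot,y_{-ij})$
with rows $y_i,u,a$ and columns $b,v,y_j$ is triangular with non-zero diagonal.
So Proposition~\ref{prop:cont} applies, and $F_K$ vanishes on $Y$.

In case (b), all pairs are bilinear at all points of $Y$. Indeed, the given
bilinear forms restrict to non-zero forms by regularity, and they vanish on the
nearby zeros of their sections by Lemma~\ref{lem:top}\,\emph{iii)}.
Proposition~\ref{prop:glue} then gives a local form at each point of the
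connected set $Y$. Hence there is again one form $F_K\neq0$ that vanishes on $Y$.

In both cases $F_K$ vanishes on $Z_K$ by denseness. It is thus a local form for
$\s_{|K}$ at every point of $Z_K$. By Lemma~\ref{lem:unique} we can scale it such
that $F_K(x^+)=1$, and then its orientation is $1$ throughout $Z_K$. For
$K\subset K'$, the restriction of $F_{K'}$ is a local form for $\s_{|K}$ at
$\xo$, so it equals $F_K$. Hence the $F_K$ define one form $F$ on
$H_1\times\dots\times H_m$. The same argument shows that every form that
separates along $Z_0$ is a positive multiple of $F$.

Let $x\in Z_0$ and $u\in B_i$, and take a path in $Z$ from $\xo$ to $x$. The
points that witness the regularity of a zero on this path do so for nearby points
of the path as well, by Lemma~\ref{lem:top}\,\emph{i)}. By compactness, the path
lies in $Z_K$ for some cell $K$ with $u\in K_i$.
Lemma~\ref{lem:unique}\,\emph{iii)} now gives $\s(u,x_{-i})=\sign F(u,x_{-i})$.

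Finally, if $\s$ is solvable in some coordinate, then $Z$ is path connected by
Lemma~\ref{lem:top}, and every point of $B$ lies on a one-coordinate section
through a zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
Combine Lemma~\ref{lem:pattern} with case (a) of Proposition~\ref{prop:general}.
\end{proof}

To pass between different levels we need one more lemma.

\begin{lemma}\label{lem:limit}
Assume \textbf{G1} to \textbf{G4}. Let $r\in I$, $a_n\to r$, and $b_n\to r$, and
let $D_n$ be forms that are negative on $\{\G<a_n\}$ and positive on
$\{\G>b_n\}$. If $\G(x^+)>r$, then $D_n/D_n(x^+)$ converges pointwise to a form
$F$ with $\sign F=\sign(\G-r)$ on $B$.
\end{lemma}

\begin{proof}
Put $\s:=\sign(\G-r)$. By \textbf{G4} there is a zero $\xo$ that differs from
$x^+$ only in the last coordinate. Let $K$ be a cell that contains both points
and in which $\xo$ is regular. For large $n$, restrict $D_n$ to the spans of the
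$K_i$ and scale it to Euclidean norm one. Every accumulation point $D$ satisfies
$\s D\geq0$ on $K$. By \eqref{weak} and Lemma~\ref{lem:unique}, $D$ is uniquely
determined and $D(x^+)>0$. Hence $D_n/D_n(x^+)$ converges on these spans.

Since such cells exhaust $B$, we obtain a limit form $F$ with $F(x^+)=1$ and
$\s F\geq0$ on $B$. Given $x\in B$, choose a zero $x'$ that differs from $x$ at
most in the last coordinate, and a cell containing $x,x',x^+$ in which $x'$ is
regular. Then \eqref{weak} and Lemma~\ref{lem:unique}\,\emph{iii)} give
$\s(x)=\sign F(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
\atob{i}{ii} Fix $r\in I$ and consider a component of the zero set of a
two-coordinate section of $\sign(\G-r)$. If it contains a point of interaction,
case (a) of Proposition~\ref{prop:general} with $m=2$ provides a separating
bilinear form. Otherwise \textbf{G5} provides one. So case (b) applies to
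$\sign(\G-r)$ and yields $F_r$, together with its uniqueness.

\atob{ii}{i} For $r\in I$, the sets $\{\G=r\}$, $\{\G>r\}$, and $\{\G<r\}$ are
separately convex. The level set of a maximal or minimal value is an intersection
of such sets, and hence \textbf{G3} holds. The sections of $F_r$ separate the
sections of $\G$. Suppose that $i,j$ do not interact at $x\in\{\G=r\}$. By
Lemma~\ref{lem:one}, $F_r(\cdot,\cdot,x_{-ij})$ vanishes on
$\ker\ell_i[x]\times\ker\ell_j[x]$, so its rank is at most two. The rank is not
smaller, since $F_r(x)=0$ while $F_r(\cdot,x_{-i})$ and $F_r(\cdot,x_{-j})$ are
both non-zero. This proves \textbf{G5}.

Finally, assume \textbf{G3} and let the levels with a coupled point be dense.
Theorem~\ref{thm:rigid} gives $F_r$ for these levels. For any other $r\in I$,
choose such levels $r_n\to r$ and apply Lemma~\ref{lem:limit} with $D_n:=F_{r_n}$
and $a_n:=b_n:=r_n$.
\end{proof}

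\section{Proofs for Section \ref{sec:blocks}}\label{sec:proof-2}

\begin{proof}[Proof of Theorem \ref{thm:blocks}]
The map $(x,r)\mapsto\sign(\G(x)-r)$ is a pattern on $B\times I$ with only
regular zeros. By Lemma~\ref{lem:top}, $\G$ is continuous, and each pair
interacts on an open subset of $B_0$. Near any point the partition into blocks
can therefore only become coarser. In a non-empty open subset of $B_0$, it is
thus constant near a point with the fewest blocks. This proves the first
assertion.

Now fix $\xo$ as in the theorem. For each $k$ choose $i_k\in J_k$ and a vector
$e_k$ in coordinate $i_k$ with $\G(\xo-e_k)<\G(\xo)<\G(\xo+e_k)$. Let $u_k^\pm$
be the $i_k$-th coordinate of $\xo\pm e_k$. Take a box $U\subset B_0$ around
$\xo$ on which the partition is constant and for which
\begin{equation}\label{uniform}
 \G(u_k^-,y_{-i_k})<\G(x)<\G(u_k^+,y_{-i_k})\,,\qquad x,y\in U,\ k=1,\dots,s\,.
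\end{equation}

\emph{Step 1: a form for each block.}
For $x\in U$, consider the pattern $\sign(\G(\cdot,x_{-J_k})-\G(x))$ on
$B_{i_k}\times U_{J_k\setminus\{i_k\}}$. It is solvable in coordinate $i_k$ by
\eqref{uniform}, its zeros are regular, and it is coupled at $x_{J_k}$. By
Proposition~\ref{prop:general}, or by Lemma~\ref{lem:one} if $|J_k|=1$, it is the
sign of a unique form $F^k_x$ of Euclidean norm one. If $x^n\to x$, then every
accumulation point of $F^k_{x^n}$ equals $F^k_x$, by the continuity of $\G$,
\eqref{weak}, and Lemma~\ref{lem:unique}. So $F^k_x$ is continuous in $x$. We put
\[
 \Lambda(x):=\bigl(\G(x),F^1_x,\dots,F^s_x\bigr)\,,\qquad
 M_k(x):=\bigl\{y\in U: y_{-J_k}=x_{-J_k},\ \G(y)=\G(x)\bigr\}\,.
\]

\emph{Step 2: $\Lambda$ is locally constant on each $M_k(x)$.}
A \emph{move} is a change of one coordinate that stays in $U$ and preserves $\G$.
By Lemma~\ref{lem:chain}, a function on $U$ that is invariant under moves in the
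coordinates $J_k$ is locally constant on $M_k(x)$. For $|J_k|=1$ this is trivial.
It therefore suffices to show that $\Lambda$ is invariant under all moves.

Let $x\to x'$ be a move in a coordinate $i\in J_k$. Clearly $F^k_{x'}=F^k_x$. Let
$l\neq k$, and let $N_i(y)$ denote the hyperplane $\ker\ell_i[y]$ at the level
$\G(y)$. Coordinate $i$ interacts with no coordinate of $J_l$ anywhere in $U$, so
$N_i$ is invariant under moves in $J_l$. Hence $N_i(y)=N_i(x)\ni x'_i$ for all
$y\in M_l(x)$ near $x$. For these $y$ we get $\G(x'_i,y_{-i})=\G(x')$, that is,
$F^l_{x'}(y_{J_l})=0$. Lemma~\ref{lem:unique}\,\emph{ii)} now shows
$F^l_{x'}=\pm F^l_x$, and \eqref{uniform} excludes the minus sign.

\emph{Step 3: $\Lambda$ is constant on products of zero sets.}
Choose $\delta>0$ with $\xo\pm\delta e_k\in U$ for all $k$. By continuity there
are boxes $\xo\in U''\subset U'\subset U$, with $U'_{i_k}=U_{i_k}$ for all $k$,
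such that
\begin{equation}\label{transversal}
 \pm F^k_x\bigl(\xo_{i_k}\pm\delta e_k,\,y_{J_k\setminus\{i_k\}}\bigr)>0\,,
 \qquad x\in U'',\ y\in U'\,.
\end{equation}
For $x\in U''$, the zero set of $F^k_x$ in $U'_{J_k}$ is then connected by
Lemma~\ref{lem:top}. Changing one block after another and using Step 2, we
conclude that $\Lambda=\Lambda(x)$ on
\[
 L(x):=\bigl\{y\in U': F^k_x(y_{J_k})=0\text{ for }k=1,\dots,s\bigr\}\,.
\]

\emph{Step 4: the equations.}
Put $\xi(t):=\xo+\sum_kt_ke_k$. By \eqref{transversal}, each $x\in U''$ has
exactly one $\tau(x)\in(-\delta,\delta)^s$ with $\xi(\tau(x))\in L(x)$. The map
$\tau$ is continuous and $\tau(\xo)=0$. Choose an open cube
$\Theta\subset(-\delta,\delta)^s$ around $0$ with $\xi(\Theta)\subset U''$, and a
box $W\subset U''$ around $\xo$ with $\tau(W)\subset\Theta$. Define
$g:=\G\circ\xi$ and $V_{k,t}:=F^k_{\xi(t)}$.

Let $x\in W$. Step 3 gives $\Lambda(\xi(\tau(x)))=\Lambda(x)$, so $\tau(x)$
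solves all equations in \eqref{system}. If $t\in\Theta$ solves the first $s$
equations, then $x\in L(\xi(t))$. Hence $\Lambda(x)=\Lambda(\xi(t))$, so that
$\xi(t)\in L(x)$ and $t=\tau(x)$. Suppose next that $t$ solves all equations
except possibly the one for $J_l$. Let $\tilde x$ be $x$ with $x_{J_l}$ replaced
by $\xi(t)_{J_l}$. Then $\tilde x\in L(\xi(t))$, which gives
$\G(\tilde x)=g(t)=\G(x)$ and $F^l_{\tilde x}=V_{l,t}$. Thus $x\in M_l(\tilde x)$,
the remaining equation holds as well, and again $t=\tau(x)$.

\emph{The converse.}
Let $x,x'\in W$ differ only in one coordinate $i\in J_l$, and let $\G(x)=\G(x')$.
Then $t:=\tau(x)$ solves $s$ of the equations for $x'$, so $\tau(x')=t$. By
multilinearity, $t$ solves the first $s$ equations at every point of $[x,x']$.
Hence $\G=g(t)$ on this segment.
\end{proof}

\section{Proofs for Section \ref{sec:elic}}\label{sec:proof-3}

We need two standard facts. A separately continuous multilinear form on a product
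of Banach spaces is bounded, by the uniform boundedness principle. Moreover, the
bounded multilinear forms on $L_1(\mu_1)\times\dots\times L_1(\mu_m)$ are exactly
the maps $h\mapsto\int V\cdot(h_1\otimes\dots\otimes h_m)\,d\mu$ with
$V\in L_\infty(\mu)$, and the norm of such a form is $\Vert V\Vert_\infty$. This
holds because $L_1(\mu)$ is the projective tensor product of the $L_1(\mu_i)$,
see \cite[Chapter~2]{Ryan}.

By \textbf{B1}, each $H_i$ is either $L_1(\mu_i)$ or finite dimensional. We can
thus fix bounded projections $\pi_i$ of $L_1(\mu_i)$ onto $H_i$. For a form $F$
we write $\hat F(h):=F(\pi_1h_1,\dots,\pi_mh_m)$.

\begin{proof}[Proof of Theorem \ref{thm:elic}]
\atob{i}{ii} The expected scores $R_t(x):=\E_xS(t,Y)$ are affine in each
coordinate. A report that is uniquely optimal at both ends of a coordinate
segment is therefore uniquely optimal along it. This is \textbf{G3}.

For $a<b$ in $I$, the form $D:=R_a-R_b$ is negative on $\{\G=a\}$ and positive on
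$\{\G=b\}$. Let $\G(x)>b$. By \textbf{G4} there is an $x'$ with $\G(x')=a$ that
differs from $x$ only in the last coordinate. Some point of $(x',x)$ has the
value $b$. Since $D$ is affine on $[x',x]$, we get $D(x)>0$. In the same way,
$D<0$ on $\{\G<a\}$. Letting $a,b\to r$ in Lemma~\ref{lem:limit}, we obtain a
separating family. Theorem~\ref{thm:char} then gives \textbf{G5}.

\atob{ii}{iii} Let $(F_r)$ be the separating family from
Theorem~\ref{thm:char}. By the two facts above it suffices to show that $F_r$ is
continuous in each coordinate $i$, since then we can take the kernel of
$\hat F_r$ as $V_r$. We may assume that $B_i$ is the set of all densities.

Suppose first that $\G(u^-,y_{-i})<r<\G(u^+,y_{-i})$ for some $u^\pm\in B_i$. As
$B_i$ is bounded, \textbf{G1*} gives an $\e\in(0,1)$ with
\[
 F_r\bigl((1-\e)u^-+\e u,\,y_{-i}\bigr)<0<F_r\bigl((1-\e)u^++\e u,\,y_{-i}\bigr)
 \,,\qquad u\in B_i\,.
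\]
So $F_r(\cdot,y_{-i})$ is bounded on $B_i$. Splitting functions into their
positive and negative parts, we see that it is continuous on $L_1(\mu_i)$.

Now let $h_j\in H_j$, $j\neq i$, be arbitrary. Choose $x\in\{\G=r\}$ and a cell
$K$ in which $x$ is regular and for which $h_j\in\spann K_j$. The previous
argument applies to all $y\in K$ near $x$. Every neighborhood of $x_j$ in $K_j$
spans $\spann K_j$. By multilinearity, $F_r(\cdot,h_{-i})$ is thus a finite
linear combination of continuous functionals.

\atob{iii}{iv} The kernels define a separating family of bounded forms $F_r$, so
\textbf{G3} holds by Theorem~\ref{thm:char}. We scale the forms such that
$\Vert\hat F_r\Vert=1$, and first show that $r\mapsto\hat F_r(h)$ is Borel
measurable for every $h$.

Fix $x^+\in B$ and put $A_r:=\hat F_r/F_r(x^+)$ for $r\in I$ with $r<\G(x^+)$. By
Lemma~\ref{lem:limit} and the uniqueness in Theorem~\ref{thm:char}, the map
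$r\mapsto A_r(h)$ is continuous. Hence $r\mapsto\Vert A_r\Vert$ is lower
semicontinuous, and $\hat F_r(h)=A_r(h)/\Vert A_r\Vert$ is Borel measurable on
this interval. Countably many such intervals cover $I$.

We now integrate over the levels, following Osband's principle
\cite{Osband,SPWZ}. Fix $t_0\in I$ and define
\[
 R_t(h):=-\int_{t_0}^t\hat F_r(h)\,dr\,,\qquad t\in\G(B)\,.
\]
These are bounded multilinear forms with $\Vert R_t-R_{t'}\Vert\leq|t-t'|$.
Choose kernels $S(t,\cdot)$ of $R_t$ for $t$ in a countable dense subset of
$\G(B)$. Outside one $\mu$-null set they are $1$-Lipschitz in $t$. Set them to
zero on this null set and extend them by continuity in $t$. The resulting $S$ is
jointly measurable, and $\E_xS(t,Y)=R_t(x)$ for all $t\in\G(B)$ and $x\in B$.
Since $F_r(x)>0$ for $r<\G(x)$ and $F_r(x)<0$ for $r>\G(x)$, the expected score
has the asserted monotonicity.

\atob{iv}{i} This is immediate.

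The final assertion follows from the equivalence of \emph{i)} and \emph{ii)}
together with the last part of Theorem~\ref{thm:char}.
\end{proof}

\end{document}
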